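# Test sets of linear size for knapsack problems with few profit values

Claude

*Autonomous unpublished manuscript*

**Abstract**

Thomas and Weismantel gave a bound of order $n^K+n^2$, for fixed $K$, on the size of a test set for a 0/1 knapsack problem with $n$ items, a given capacity and $K$ distinct profit values. We determine how far this bound can be improved. If ties in the objective are broken in favor of lighter items, then $n+\min\{K^{O(K)},\,2^{O(K)}\log^2 n\}$ vectors suffice, and for large $K$ there are problems that require $n+2^{\Omega(K)}$ vectors. Thus the worst-case size is $n+O(1)$ for every fixed $K$, and it is polynomial in $n$ exactly when $K=O(\log n)$. The upper bounds extend to 0/1 programs with a fixed number of constraints whose variables can be arranged in $K$ dominance chains. With a second constraint or an unfavorable tie breaker, a single profit value can already force exponential size.

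## 1 Introduction

A test set is a list of moves with which local search solves an integer program exactly. Its cardinality is the number of moves that have to be tried before a feasible point can be declared optimal. We study how small this number can be for a single 0/1 program.

Let $A\in\mathbb Z^{m\times n}$, $b\in\mathbb Z^m$ and $c\in\mathbb R^n$, where $m\ge1$ and $n\ge2$, and consider

$$(IP)\qquad \max\ cx:\ Ax\le b,\ x\in\{0,1\}^n .$$

As in [TW95], we refine $c$ to a linear order $\succ_c$ on $\mathbb Z^n$ by using a term order as tie breaker. A vector $t$ *improves* a feasible point $x$ if $t\succ_c0$ and $x+t$ is feasible. A *test set* is a set that contains an improving vector for every feasible point other than the $\succ_c$-largest one.

Suppose that $(IP)$ is a knapsack problem whose profits $c_i$ take $K$ values, with multiplicities $n_1,\dots,n_K$. Lemma 4.1 of Thomas and Weismantel [TW95] states that there is a test set with at most

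$$3^K\prod_{j=1}^K n_j+\frac{n(n-1)}2$$

elements. They propose such test sets as a supply of augmentation vectors for general 0/1 programs. Their lemma does not specify the tie breaker. We say that ties are broken *in favor of lighter items* if $e_i\succ_c e_k$ whenever items $i$ and $k$ have the same profit and $i$ has the smaller weight. The lexicographic order does this once the items are sorted by weight. We will see that some convention of this kind is necessary.

Let $\tau(n,K)$ be the largest size of a smallest test set, over all knapsack problems with $n$ items, at most $K$ profit values and such a tie breaker. We prove that, for $2\le K\le n$,

$$n-K+\frac{(4/3)^{(K-1)/2}}{6K}\ \le\ \tau(n,K)\ \le\ n+\min\left\{K^{O(K)},\ 2^{O(K)}\log^2 n\right\}.\tag{1}$$

All constants hidden in asymptotic notation are absolute unless we say otherwise. So $K$ disappears from the exponent of $n$, and even from its coefficient, while an additive term exponential in $K$ remains.

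The classical test sets [Gr75], [Sc86], [CT91] serve all right hand sides at once. The constructions in [UWZ97] and [TW97] take advantage of a given right hand side, but we know of no earlier bound of the form $f(K)\,n^{O(1)}$ for the problems considered here. The closest result with such a dependence on the parameter is algorithmic: knapsack problems with $K$ distinct weights can be solved in time $K^{O(K)}$ times a polynomial [EKMR17]. That algorithm finds an optimum, but does not provide a short list of moves that works at all feasible points.

In Section 2 we replace the number of profit values by a more general parameter, the number of dominance chains, and give a condition under which one vector improves many points. Section 3 proves the upper bound whose second term does not depend on $n$. Section 4 proves the one that is singly exponential in $K$. Both sections allow any number of constraints. Finally, Section 5 constructs the examples behind the lower bound and shows that the assumptions in (1) cannot be dropped.

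## 2 Basic properties of dominance chains

We write $a^i$ for column $i$ of $A$.

**Definition 2.1** *Item $i$* dominates *item $k$ if $a^i\le a^k$ and $e_i\succ_c e_k$. A* chain *is a nonempty sequence of items each of which dominates the next.*

In a knapsack problem with ties broken in favor of lighter items, the items of a given profit form a chain. In any program $(IP)$, with any tie breaker, the items with a given column form a chain. Our upper bounds therefore also apply to knapsack problems with $K$ distinct weights and arbitrary profits.

Until the end of Section 4 we assume that the items are partitioned into $K$ chains, of lengths $n_1,\dots,n_K$.

We may also assume that $c$ has no ties on $\{0,1\}^n$. Indeed, no nontrivial nonnegative integer combination of the vectors $t\in\{0,\pm1\}^n$ with $t\succ_c0$ is zero. By Gordan's theorem some $c'$ satisfies $c't>0$ for all of them. Replacing $c$ by $c'$ changes neither the order of the 0/1 points nor the chains.

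Let $B=\prod_j[0,n_j]$. For $u\in B\cap\mathbb Z^K$, let $\chi(u)\in\{0,1\}^n$ select the first $u_j$ items of chain $j$, for every $j$. Regard $-c$ as row $0$ of $A$. For $r=0,\dots,m$, let $f_{rj}(k)$ be the sum of the entries of row $r$ over the first $k$ items of chain $j$, and extend $f_{rj}$ to $[0,n_j]$ by linear interpolation. These entries do not decrease along a chain, so $f_{rj}$ is convex. Put

$$F_r(u)=\sum_{j=1}^K f_{rj}(u_j),\qquad S=\{u\in B\cap\mathbb Z^K:\ F_r(u)\le b_r\ \text{ for } r=1,\dots,m\}.$$

Then $u\in S$ if and only if $\chi(u)$ is feasible. We call $u$ *better* than $u'$ if $F_0(u)<F_0(u')$, and we say that a vector improves $u\in S$ if it improves $\chi(u)$. This passage to $K$ counting variables is the one used in [EKMR17, Section 5.1].

**Lemma 2.2** *If every point of $S$ except the best one is improved by a vector of $T$, then $(IP)$ has a test set with at most $n-K+|T|$ elements.*

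*Proof.* Add to $T$ the $n-K$ vectors $e_i-e_k$, where $k$ directly follows $i$ in a chain. A feasible point that is not of the form $\chi(u)$ has $x_i=0$ and $x_k=1$ for some such pair, and is improved by $e_i-e_k$. In particular, the optimum of $(IP)$ is the image under $\chi$ of the best point of $S$. ∎

Any single nonoptimal point is improved by the vector that leads from it to the optimum. Spending one vector on each point of $S$ gives a bound of order $n^K$. To do better we must let many points share a vector.

**Lemma 2.3** *Let $W\subseteq S$, and let $p,\ p+v\in B\cap\mathbb Z^K$. Put $\Delta_r=F_r(p+v)-F_r(p)$. Suppose that*

*(i) $v_j(p_j-u_j)\ge0$ for all $u\in W$ and all $j$,*

*(ii) $\Delta_0<0$, and $F_r(u)+\Delta_r\le b_r$ for all $u\in W$ and $r=1,\dots,m$.*

*Then $t=\chi(p+v)-\chi(p)$ improves every point of $W$.*

*Proof.* Let $u\in W$. If $v_j>0$, then $t$ adds items of chain $j$ that come after position $p_j\ge u_j$. If $v_j<0$, it removes items among the first $p_j\le u_j$. Hence $\chi(u)+t$ is a 0/1 vector. By (ii) it is feasible and $ct>0$. ∎

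Sharing has a price. At a given $u$, the vector $t$ adds worse items, and removes better items, than a vector designed for $u$ would. We pay for this by moving towards an average of feasible points, where convexity provides extra room. The following consequence of Jensen's inequality measures that room.

**Lemma 2.4** *Let $\omega$ be a random variable with finitely many values in an interval $\Lambda$. Put $z=\mathbf E\,\omega$ and $\rho=\frac12\mathbf E|\omega-z|$. Let $D\ge0$ be convex on $\Lambda$ with $D(z)=0$. If $0\le\lambda\le1$ and $|\delta|\le\lambda\rho$, then $z+\delta\in\Lambda$ and $D(z+\delta)\le\lambda\,\mathbf E D(\omega)$.*

*Proof.* We have $z+\rho=\mathbf E\max\{\omega,z\}$ and $z-\rho=\mathbf E\min\{\omega,z\}$. So both numbers lie in $\Lambda$, and Jensen's inequality gives $D(z\pm\rho)\le\mathbf ED(\omega)$. The point $z+\delta$ is a convex combination of $z$ and one of them, with weight at most $\lambda$ on the latter. ∎

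## 3 From residue classes to test sets of linear size

In this section we show that the number of vectors needed for $S$ is bounded independently of $n$ and of the entries of $A$, $b$ and $c$. Put

$$d=K+m,\qquad R=d+1,\qquad Q=4R(2m+3).$$

**Theorem 3.1** *If the items of $(IP)$ are partitioned into $K$ chains, then there is a test set with at most*

$$n-K+R^K\big(8(2m+3)R^2\big)^{K+m}$$

*elements. For $m=1$ this number is $n-K+40^{K+1}(K+2)^{3K+2}$.*

We work within residue classes modulo $R$, so that averages of $R$ points are integral. This device goes back to parity arguments such as Doignon's [Do73]. A modulus that grows with the dimension is used in [DER23].

The first step shows that, between two of the points being averaged, a coordinate needs to be known only approximately.

**Lemma 3.2** *Let $j\le K$ and $0\le\alpha<\beta\le n_j$. There is a partition of $[\alpha,\beta]$ into at most $Q$ intervals with the following property. Let $\omega$ be drawn uniformly from any list of $R$ numbers in $[0,n_j]$ that includes $\alpha$ and $\beta$, and let $z=\mathbf E\,\omega$. If $y$ and $p$ lie in the same interval, then $z+p-y\in[0,n_j]$ and*

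$$f_{rj}(z+p-y)-f_{rj}(p)\ \le\ \mathbf Ef_{rj}(\omega)-f_{rj}(y)\qquad(r=0,\dots,m).\tag{2}$$

*Proof.* Let $h_r$ be the chord of $f_{rj}$ over $[\alpha,\beta]$ minus $f_{rj}$. This function is concave and vanishes at both ends. Let $H_r$ be its maximum.

Cut $[\alpha,\beta]$ into $4R$ equal parts. For each $r$ with $H_r>0$, cut also at one maximizer of $h_r$ and at the two solutions of $h_r=kH_r/(4R)$, for $k=1,\dots,4R-1$. There are at most $4R-1+(m+1)(8R-1)<Q$ cuts. On each resulting interval, $h_r$ varies by at most $H_r/(4R)$.

Fix $r$. Let $D\ge0$ be $f_{rj}$ minus a supporting line at $z$, and put

$$J=\mathbf ED(\omega)=\mathbf Ef_{rj}(\omega)-f_{rj}(z).$$

The function $D+h_r$ is affine on $[\alpha,\beta]$, and its values $D(\alpha),D(\beta)$ at the ends lie in $[0,RJ]$. Hence $H_r\le RJ$, and each of $D+h_r$ and $h_r$ varies by at most $J/4$ on an interval of the partition. Therefore $D(y)-D(p)\le J/2$.

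Next, $\rho=\frac12\mathbf E|\omega-z|\ge(\beta-\alpha)/(2R)$, so that $|p-y|\le\rho/2$. Lemma 2.4 gives $z+p-y\in[0,n_j]$ and $D(z+p-y)\le J/2$. Consequently

$$f_{rj}(z+p-y)-f_{rj}(z)-f_{rj}(p)+f_{rj}(y)=D(z+p-y)-D(p)+D(y)\le J,$$

which is (2). ∎

The partition does not depend on the other members of the list. We can therefore use it before knowing which average will eventually be taken.

*Proof of Theorem 3.1.* Attach to $u\in S$ the $d$ numbers

$$\varphi_j(u)=u_j\quad(1\le j\le K),\qquad \varphi_{K+r}(u)=F_r(u)\quad(1\le r\le m).$$

For every $j$ and every two values $\alpha<\beta$ of $\varphi_j$, fix a partition of $[\alpha,\beta]$ into at most $Q$ numbered *pieces*. For $j\le K$ use Lemma 3.2. For $j>K$ use $R$ intervals of equal length.

Let $C$ be a nonempty intersection of $S$ with a residue class modulo $R\mathbb Z^K$, and let $o$ be its best point. We spend at most one vector on $o$. Split $C\setminus\{o\}$ into sets $X_\sigma$, $\sigma\in\{\pm1\}^d$, such that $\sigma_j\varphi_j(o)\le\sigma_j\varphi_j(u)$ for all $u\in X_\sigma$ and all $j$. Fix $\sigma$ with $X_\sigma\ne\emptyset$.

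*Construction of a tree.* Each node is a triple $(X,\Omega,I)$, with $\emptyset\ne X\subseteq X_\sigma$, $\Omega\subseteq C$ and $I\subseteq\{1,\dots,d\}$, that has the following properties.

(a) We have $o\in\Omega$ and $|\Omega|\le|I|+1$, and every point of $\Omega$ is better than every point of $X$.

(b) If $j\notin I$, then $\sigma_j\varphi_j(\omega)\le\sigma_j\varphi_j(u)$ for all $\omega\in\Omega$ and $u\in X$.

(c) If $j\in I$, then $\varphi_j$ takes two values $\alpha<\beta$ on $\Omega$ such that $\varphi_j(X)$ lies in one piece of $[\alpha,\beta]$.

The root is $(X_\sigma,\{o\},\emptyset)$. Given a node, let $y$ be the best point of $X$, and put

$$L(u)=\{j\notin I:\ \sigma_j\varphi_j(u)<\sigma_j\varphi_j(y)\},\qquad W=\{u\in X:\ L(u)=\emptyset\}.$$

Note that $y\in W$. For $j\in L(u)$, the value $\varphi_j(u)$ lies in the interval with the distinct endpoints $\varphi_j(o)$ and $\varphi_j(y)$. Group the points $u\in X\setminus W$ according to the set $L=L(u)$ and the pieces of these intervals that contain $\varphi_j(u)$, $j\in L$. Each group $X'$ defines a child $(X',\Omega\cup\{y\},I\cup L)$.

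The child satisfies (a) because $L\ne\emptyset$ and $y$ is best in $X$. It satisfies (b) by the definition of $L$, and (c) by the grouping.

The sets $X$ shrink strictly, so every point of $X_\sigma$ belongs to the set $W$ of some node. The depth of the tree is at most $d$. A node is determined by recording, for each $j$, either that $j\notin I$, or the depth at which $j$ entered $I$ together with the number of its piece. Hence there are at most $(dQ+1)^d$ nodes.

*One vector for each node.* Fix a node. Extend $\Omega$ by copies of $o$ to a list of length $R$, and let $\omega$ be drawn uniformly from this list. The point $z=\mathbf E\,\omega$ is integral. Put $v=z-y$ and

$$p_j=\max_{u\in W}u_j\ \text{ if }v_j>0,\qquad p_j=\min_{u\in W}u_j\ \text{ if }v_j<0,\qquad p_j=y_j\ \text{ if }v_j=0 .$$

Then condition (i) of Lemma 2.3 holds. We claim that, for each $j\le K$, we have $p_j+v_j\in[0,n_j]$ and

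$$f_{rj}(p_j+v_j)-f_{rj}(p_j)\le\mathbf Ef_{rj}(\omega_j)-f_{rj}(y_j).$$

For $j\in I$ this follows from (c) and Lemma 3.2. For $j\notin I$ we have $\sigma_jz_j\le\sigma_jy_j\le\sigma_ju_j$ for all $u\in W$. Thus $p_j=y_j$ and $p_j+v_j=z_j$, and the claim is Jensen's inequality. Summing over $j$ gives

$$\Delta_r\le\mathbf EF_r(\omega)-F_r(y)\qquad(r=0,\dots,m).\tag{3}$$

By (a) it follows that $\Delta_0<0$.

Let $r\ge1$ and $u\in W$. If $K+r\notin I$, then $F_r(y)$ lies between $\mathbf EF_r(\omega)$ and $F_r(u)$. So (3) gives

$$F_r(u)+\Delta_r\le\max\{F_r(u),\mathbf EF_r(\omega)\}\le b_r.$$

If $K+r\in I$, take $\alpha<\beta\le b_r$ from (c). Then

$$F_r(u)-F_r(y)\le\frac{\beta-\alpha}R,\qquad \mathbf EF_r(\omega)\le b_r-\frac{b_r-\alpha}R,$$

and (3) again gives $F_r(u)+\Delta_r\le b_r$. By Lemma 2.3, one vector improves all of $W$.

The class $C$ thus needs at most $1+2^d(dQ+1)^d\le(2RQ)^d$ vectors. There are at most $R^K$ classes, and Lemma 2.2 completes the proof. ∎

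## 4 Augmentation vectors from integral centroids

The construction above loses a power of $K$ in every coordinate. For fixed $m$ we now reduce this loss to a constant per coordinate, at the cost of an overall factor $\log^2n$.

**Theorem 4.1** *If the items of $(IP)$ are partitioned into $K$ chains, then there is a test set with at most $n+2^{O(Km)}\log^2n$ elements.*

This time we use the modulus $4$. Let $C$ be a nonempty intersection of $S$ with a residue class modulo $4\mathbb Z^K$, and let $o$ be its best point. List $C\setminus\{o\}$ from best to worst, and divide the list into consecutive *phases* as follows. The first unassigned point $y$ is the *leader* of a new phase. The phase continues for as long as the points $u$ of the list satisfy

$$F_0\Big(\frac{o+u}2\Big)<F_0(y).$$

By convexity the leader itself satisfies this inequality. We show that there are few phases and that each needs few vectors.

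### 4.1 The number of phases

For linear $F_0$, the next statement follows from Goemans' lemma on geometrically decreasing values of a linear form at small integer vectors, see [Ra98]. Separability allows a similar conclusion for our $F_0$.

**Lemma 4.2** *The number of phases is at most $2^{O(K)}\log n$.*

*Proof.* Suppose that there are $M$ phases. Write

$$g(u)=F_0(o+u)-F_0(o)=\sum_jg_j(u_j),$$

where $g_j$ is convex and $g_j(0)=0$. Discard the first leader and subtract $o$ from the others. At least $(M-1)/2^K$ of the resulting vectors lie in one closed orthant. After reflecting coordinates we may assume that they are nonnegative. Call them $u^1,\dots,u^s$, in their original order. The definition of the phases and the convexity of $g$ give

$$g(u^i/2)>0,\qquad g(u^{i+1})\ \ge\ 2g(u^{i+1}/2)\ \ge\ 2g(u^i)>0.\tag{4}$$

Let $P_i=\operatorname{conv}\{\pm u^1,\dots,\pm u^i\}$. We claim that

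$$u^{i+K+2}\notin2P_i\qquad\text{whenever } i+K+2\le s.\tag{5}$$

Put $\beta_j=\max_{k\le i}u^k_j$. Let $\ell_j$ be a linear function that agrees with $g_j$ at $0$ and $\beta_j$. On $[0,\beta_j]$ the difference $\ell_j-g_j$ is concave and nonnegative. It is therefore at most twice its value at the midpoint, that is, at most $g_j(\beta_j)-2g_j(\beta_j/2)$. Choose $k\le i$ with $\beta_j=u^k_j$. The last expression is one of the $K$ nonnegative summands of $g(u^k)-2g(u^k/2)$, and so is at most $g(u^i)$ by (4). Thus the linear form $\ell(u)=\sum_j\ell_j(u_j)$ satisfies

$$g\le\ell\le g+Kg(u^i)\quad\text{on }\prod_j[0,\beta_j].$$

In particular $0<\ell(u^k)\le(K+1)g(u^i)$ for $k\le i$, and so $\ell\le(K+1)g(u^i)$ on $P_i$. If $w=u^{i+K+2}/2$ belonged to $P_i$, it would lie in $\prod_j[0,\beta_j]$, and (4) would give

$$2^{K+1}g(u^i)\le g(w)\le\ell(w)\le(K+1)g(u^i).$$

This is impossible, which proves (5).

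Now let $\nu_i=|3P_i\cap\mathbb Z^K|$. At least $6^{-K}\nu_i$ of these points are congruent modulo $6$. Subtracting one of them and dividing by $6$ shows that $|P_i\cap\mathbb Z^K|\ge6^{-K}\nu_i$. The set $2u^{i+K+2}+P_i$ lies in $3P_{i+K+2}$, and by (5) it is disjoint from $3P_i$. Hence

$$\nu_{i+K+2}\ge(1+6^{-K})\,\nu_i .$$

Since $1\le\nu_i\le(6n+1)^K$, we obtain $s\le(K+2)\big(1+6^KK\log_2(6n+1)\big)$. Finally, $M\le1+2^Ks$. ∎

### 4.2 The vectors for one phase

In place of a large modulus we use the following consequence of a theorem of Harborth [Ha73]. We include the short proof.

**Lemma 4.3** *Every finite nonempty set $Y\subset\mathbb Z^K$ has a subset of at least $2^{-K-1}|Y|$ points whose centroid is integral.*

*Proof.* If $N$ is a power of two, then every list of $2^K(N-1)+1$ integer vectors contains $N$ entries with integral centroid. This is clear for $N=1$. From a list of $2^K(2N-1)+1$ vectors we can remove pairs of equal parity until at most $2^K$ vectors remain. This produces at least $2^K(N-1)+1$ pairs, and the assertion for $2N$ follows by applying the assertion for $N$ to their midpoints.

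Now take the largest power of two $N$ with $2^K(N-1)+1\le|Y|$. Then $|Y|\le2^K(2N-1)$. ∎

Put $q=K+(K+1)(m+1)$ and $\eta=2^{-K-2}\,403^{-q}$.

**Lemma 4.4** *If $X$ is a nonempty subset of a phase, then some vector improves at least $\eta|X|$ points of $X$.*

*Proof.* Apply Lemma 4.3 to the integer vectors $(x-o)/4$, $x\in X$, and let $X'\subseteq X$ correspond to the resulting subset. Let $x$ be uniformly distributed on $X'$. Let $\omega$ equal $o$ or $(o+x)/2$, according to an independent fair coin. Then

$$z=\mathbf E\,\omega=o+\mathbf E(x-o)/4$$

is integral.

Let $\bar b_0$ be the value of $F_0$ at the leader of the phase, and let $\bar b_r=b_r+\frac12$ for $r\ge1$. We always have $F_r(\omega)<\bar b_r$, by the definition of a phase for $r=0$ and by convexity for $r\ge1$. Hence $s_r=\bar b_r-F_r(z)$ is positive. Using supporting lines of the $f_{rj}$ at $z_j$, write

$$F_r(u)=F_r(z)+s_r\big(\ell_r(u)+D_r(u)\big),\qquad D_r(u)=\sum_jD_{rj}(u_j).$$

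Here $\ell_r$ is affine with $\ell_r(z)=0$, and $D_{rj}\ge0$ is convex with $D_{rj}(z_j)=0$. From $\ell_r(\omega)+D_r(\omega)<1$ and $\mathbf E\ell_r(\omega)=0$ we get

$$\mathbf ED_r(\omega)\le1,\qquad\mathbf E|\ell_r(\omega)|\le2 .$$

Every affine function $\ell$ satisfies $\ell(x)=2\ell((o+x)/2)-\ell(o)$, and hence $\mathbf E|\ell(x)|\le4\,\mathbf E|\ell(\omega)|$. With $\rho_j=\frac12\mathbf E|\omega_j-z_j|$ this gives

$$\mathbf E|x_j-z_j|\le8\rho_j,\qquad\mathbf E|\ell_r(x)|\le8.\tag{6}$$

For $u\in X'$ choose numbers $\theta_{rj}(u)\in[0,D_{rj}(u_j)]$ whose sum over $j$ is

$$\theta_r(u)=\min\{D_r(u),\ 1+|\ell_r(u)|\}.$$

Since $F_0(u)\ge\bar b_0$, and $F_r(u)<\bar b_r$ for $r\ge1$, we have

$$\ell_0(u)+\theta_0(u)\ge1,\qquad\theta_r(u)=D_r(u)\quad(r\ge1).\tag{7}$$

*A large set of similar points.* Let $\Phi(u)\in\mathbb R^q$ have the entries

$$\frac{u_j-z_j}{\rho_j},\qquad\ell_r(u),\qquad K\theta_{rj}(u)\qquad(1\le j\le K,\ 0\le r\le m).$$

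If $\rho_j=0$, then $u_j=z_j$ on $X'$ by (6), and we take the corresponding entry to be $0$. By (6), $\mathbf E\|\Phi(x)\|_1\le9q$. So at least half of the points of $X'$ satisfy $\|\Phi(u)\|_1\le18q$. For these points the integer vector $\lfloor4\Phi(u)\rfloor$ has 1-norm at most $73q$. The number of such integer vectors is at most

$$2^q\binom{74q}q\le(148e)^q<403^q.$$

Hence $\lfloor4\Phi\rfloor$ is constant on a set $W\subseteq X'$ with $|W|\ge\eta|X|$.

*A vector for $W$.* Choose $y\in W$ and put $v=z-y$. For each $j$, either $u_j\ge z_j$ for all $u\in W$, or $u_j<z_j$ for all $u\in W$. Let $p_j$ be the value $u_j$, $u\in W$, that is closest to $z_j$. Then condition (i) of Lemma 2.3 holds. We have $p+v=z+(p-y)$ and $|p_j-y_j|\le\rho_j/4$. So Lemma 2.4 gives $p+v\in B$ and

$$D_r(p+v)\le\tfrac14\,\mathbf ED_r(\omega)\le\tfrac14 .$$

Let $u\in W$. Then

$$\ell_r(p+v)-\ell_r(p)=-\ell_r(y)\le-\ell_r(u)+\tfrac14.$$

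Each $p_j$ equals $u'_j$ for some $u'\in W$, so $D_{rj}(p_j)\ge\theta_{rj}(u')\ge\theta_{rj}(u)-\frac1{4K}$. Thus $D_r(p)\ge\theta_r(u)-\frac14$. Together these three estimates give

$$\Delta_r\le s_r\big(\tfrac34-\ell_r(u)-\theta_r(u)\big).$$

By (7) it follows that $\Delta_0<0$ and that, for $r\ge1$,

$$F_r(u)+\Delta_r\le F_r(z)+\tfrac34s_r<b_r+\tfrac12 .$$

The left hand side is an integer, so it is at most $b_r$. Lemma 2.3 applies. ∎

*Proof of Theorem 4.1.* A phase has at most $(n+1)^K$ points. Apply Lemma 4.4 repeatedly to the points not yet improved. The phase is exhausted after at most

$$1+\eta^{-1}K\ln(n+1)=2^{O(Km)}\log n$$

steps. Multiply by the bound of Lemma 4.2, add one vector for $o$, and sum over the at most $4^K$ classes. Lemma 2.2 completes the proof. ∎

**Remark 4.5** The test sets of Theorems 3.1 and 4.1 can be chosen to consist of irreducible vectors in the sense of [TW95]. Suppose that an integer vector $w\ne t$ satisfies $w\succ_c0$, $w^+\le t^+$, $w^-\le t^-$ and $(Aw)^+\le(At)^+$. Then $w$ improves every point that $t$ improves, and has smaller 1-norm. We may therefore replace $t$ by $w$ until no such replacement is possible.

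## 5 Lower bounds

Our examples rest on an equation with many 0/1 solutions that cannot share a move to other solutions. We find it by the first moment argument familiar from random constructions of Sidon sets.

**Lemma 5.1** *For every $k\ge1$ there are positive integers $a_1,\dots,a_k,\beta$ and a subset $G$ of $X=\{x\in\{0,1\}^k:\ ax=\beta\}$ such that*

$$|G|\ge\frac{(4/3)^{k/2}}{6k}$$

*and, for every $t\ne0$, at most one $x\in G$ satisfies $x+t\in X$.*

*Proof.* Let $H=\lceil\sqrt{2\cdot3^k}\rceil\le2\cdot3^{k/2}$, and choose the $a_i$ independently and uniformly from $\{1,\dots,H\}$. There are $6^k$ triples $(x,x',t)$ for which $x,\ x',\ x+t,\ x'+t$ all lie in $\{0,1\}^k$. Call such a triple a *collision* if $t\ne0$, $x\ne x'$ and $at=a(x-x')=0$.

The vectors $t$ and $x-x'$ have disjoint supports, so a triple is a collision with probability at most $H^{-2}$. Hence for some choice of $a$ there are at most $6^k/H^2\le2^{k-1}$ collisions. At least $2^{k-1}$ points are then not the first entry of any collision. Call these points *good*.

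The form $ax$ takes at most $kH+1\le3k\cdot3^{k/2}$ values. Let $\beta$ be a value taken by the largest number of good points, and let $G$ consist of these points. We can take $\beta>0$, since the value $0$ is taken only at the origin and the all-ones point is good. The bound on $|G|$ follows. Two points of $G$ moved into $X$ by the same $t\ne0$ would give a collision. ∎

### 5.1 Example: the exponential term is necessary

**Theorem 5.2** *For $2\le K\le n$ there is a knapsack problem with $n$ items, at most $K$ profit values and at most $K$ weights for which every test set, under every tie breaker, has at least*

$$n-K+\frac{(4/3)^{(K-1)/2}}{6K}$$

*elements.*

*Proof.* Apply Lemma 5.1 with $k=K-1$, and take $\beta$ as the capacity. Item $i\le k$ has weight $a_i$ and profit $2^ka_i+2^{i-1}$. The other $n-k$ items have weight $\beta$ and profit $1$. We identify $X$ with a set of 0/1 points supported on the first $k$ items.

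A feasible point either uses only the first $k$ items, or equals $e_i$ for some $i>k$. The points of $X$ have profit at least $2^k\beta$, and all other feasible points have smaller profit. So a vector that improves a point of $G$ moves it into $X$. It is therefore supported on the first $k$ items, and it improves no second point of $G$. At least $|G|-1$ such vectors are needed.

For $i>k$ the point $e_i$ is not optimal, and no other feasible point uses item $i$. A vector $t$ that improves $e_i$ thus has $t^-=e_i$. This accounts for $n-k$ further vectors. The total is at least $n-k+|G|-1=n-K+|G|$. ∎

Theorems 3.1, 4.1 and 5.2 together prove (1). We record three consequences.

**Corollary 5.3** *Let $2\le K\le n$.*

*a) For fixed $K$, the difference $\tau(n,K)-n$ is bounded in absolute value by a constant depending only on $K$.*

*b) For all sufficiently large $K$ and all $n\le2^{2^K}$, we have $\tau(n,K)=n+2^{\Theta(K)}$.*

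*c) If $K=K(n)$, then $\tau(n,K)$ is bounded by a polynomial in $n$ if and only if $K=O(\log n)$.*

The same statements hold with "at most $K$ weights" in place of "at most $K$ profit values", and then for arbitrary tie breakers.

### 5.2 Example: a single profit value

We now show that a bound in terms of the number of profit values needs both a single constraint and a suitable tie breaker.

**Proposition 5.4** *Let $c=(1,\dots,1)$. In each of the following settings there is a program $(IP)$ with positive coefficients for which every test set has at least $(4/3)^{n/2}/(6n^2)-1$ elements:*

*(i) two constraints and an arbitrary tie breaker,*

*(ii) one constraint and a suitably chosen term order as tie breaker.*

*Proof.* Apply Lemma 5.1 with $k=n$. For some $s\in\{1,\dots,n\}$, the set $G'$ of points of $G$ with exactly $s$ ones has at least $|G|/n$ elements. Put $L=1+\sum_ia_i$ and consider the constraints

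$$\sum_i(L+a_i)x_i\le Ls+\beta,\qquad\sum_i(L-a_i)x_i\le Ls-\beta .$$

The first excludes all points with more than $s$ ones. For points with exactly $s$ ones, the two constraints read $ax\le\beta$ and $ax\ge\beta$.

For (i) use both constraints. For (ii) use only the first, and break ties by the larger value of $ax$ and then lexicographically. In either case, every feasible point that is $\succ_c$-larger than a point of $G'$ lies in $X$. Hence a test set has at least $|G'|-1$ elements. ∎

**Remark 5.5** One cannot dispense with the tie breaker and require $ct>0$ instead. Take $2L$ items of weight $L+1$ and $L+1$ items of weight $L$, all of profit $1$, with capacity $L(L+1)$. Any $L$ heavy items form a feasible solution, and the only solution of larger profit consists of all the light items. Strict improvement therefore requires $\binom{2L}L$ different vectors, although $n=3L+1$ and $K=1$.

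Two questions remain open. When $n$ is more than doubly exponential in $K$, our bounds place $\tau(n,K)-n$ only between $2^{\Omega(K)}$ and $2^{O(K\log K)}$, and we do not know whether the factor $\log^2n$ in (1) can be removed. Moreover, our constructions inspect all of $S$. We do not know whether test sets of the sizes proved here can be found in time $f(K)$ times a polynomial in the input length.
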